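# Invariant Operators on Graphs from a Single Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Smola and Kondor that every permutation invariant linear map from adjacency matrices to symmetric matrices is a combination of five elementary operations. The proof evaluates the map on a graph with one edge and clears the resulting matrix block by block. It needs no coefficient tensor, list of index partitions or irreducible representation. The same graph also shows which further conditions single out the Laplacian.

## 1 Introduction

Many learning algorithms on graphs measure the smoothness of a function by means of the graph Laplacian. It is natural to ask what else could be used, given that the result should not depend on the numbering of the vertices. Smola and Kondor [2003, Theorem 3] answered this question for operators that depend linearly on the adjacency matrix. This classification is the main structural result of their paper and the basis of their case for building kernels from the Laplacian.

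Their proof sorts the entries of a fourth order tensor into fifteen classes and then reduces the associated operations to five. Maron et al. [2019] carried out such an orbit count for tensors of all orders, Albooyeh et al. [2020] for incidence tensors, and Pearce-Crump [2025] for symmetric tensors. Thiede et al. [2020] treated matrices through convolution and Fourier analysis on the symmetric group, while Sverdlov et al. [2025] used an explicit decomposition into irreducible representations.

In this paper we prove the theorem by inspecting one $n\times n$ matrix. The principle behind this reduction is classical: an equivariant linear map on a transitive permutation representation is determined by the image of one basis vector, and the stabilizer of that vector fixes the image. This is the easy direction of Frobenius reciprocity [Serre, 1977]. It underlies the convolution theorems of Kondor and Trivedi [2018] and Cohen et al. [2019], and de Haan et al. [2020] use a similar principle for messages along edges. The fact that a matrix fixed by all relabelings has only two parameters is also standard, see e.g. Zaheer et al. [2017]. Our contribution is the observation that on a single edge the five operations are already in triangular form, which leaves nothing to compute. None of the cited results is assumed below.

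**Outline of the Paper:** Section 2 contains the theorem, its complete proof and a comparison with earlier arguments. Section 3 draws consequences for regularization, and Section 4 concludes. Appendix A extends the proof to directed graphs with loops.

## 2 Invariant Operators

Consider graphs on the vertices $1,\dots,n$, where $n\ge2$ (for $n=1$ there are no edges and nothing to prove). An **adjacency matrix** is a real symmetric $n\times n$ matrix $W$ with zero diagonal. This covers both weighted and unweighted graphs. Put

$$d_i:=\sum_j W_{ij},\qquad s:=\sum_{i<j}W_{ij},\qquad D:=\operatorname{diag}(d_1,\dots,d_n),\qquad R_{ij}:=d_i+d_j .$$

We write $I$ for the identity matrix and $J$ for the all-ones matrix, in whatever size the context requires.

A **relabeling** of $W$ is a matrix $\Pi^\top W\Pi$, where $\Pi$ is a permutation matrix. Following Smola and Kondor, we call a map $\mathfrak T$ **invariant** (now more often called equivariant) if

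$$\mathfrak T[\Pi^\top W\Pi]=\Pi^\top\mathfrak T[W]\,\Pi\qquad\text{for all }W\text{ and }\Pi. \tag{1}$$

Up to factors of two, the operations on their list send $W$ to $W$ itself, to the row/column sums $R$, to the overall sum $sJ$, and to the diagonal versions $D$ and $sI$ of these sums. All five are linear. They are also invariant, since relabeling permutes the degrees and preserves $s$.

**Theorem 1 (Invariant Linear Maps; Smola and Kondor).** *Let $\mathfrak T$ be an invariant linear map from adjacency matrices to real symmetric $n\times n$ matrices.¹ Then there are constants $c_1,\dots,c_5$ such that, for every $W$,*

$$\mathfrak T[W]=c_1\,sI+c_2\,sJ+c_3\,R+c_4\,D+c_5\,W. \tag{2}$$

**Proof** Let $E$ be the adjacency matrix of the graph whose only edge is $\{1,2\}$. Every $W$ is a linear combination of relabelings of $E$, and both sides of (2) are linear and invariant. Hence it suffices to satisfy (2) at $W=E$.

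Split the vertices into $\{1,2\}$ and the rest. Permutations within either part fix $E$, so they fix $\mathfrak T[E]$. Thus each diagonal block of $\mathfrak T[E]$ has one value on its diagonal and one value off it, that is, it is a combination of $I$ and $J$. Likewise each off-diagonal block is constant, and the two constants agree by symmetry. At $W=E$ the five operations in (2) are, in order,

$$
\begin{pmatrix}I&0\\0&I\end{pmatrix},\quad
\begin{pmatrix}J&J\\J&J\end{pmatrix},\quad
\begin{pmatrix}2J&J\\J&0\end{pmatrix},\quad
\begin{pmatrix}I&0\\0&0\end{pmatrix},\quad
\begin{pmatrix}J-I&0\\0&0\end{pmatrix}. \tag{3}
$$

Subtract from $\mathfrak T[E]$ multiples of the first two to clear the lower right block, and then a multiple of the third to clear the off-diagonal blocks. What remains is a combination of $I$ and $J$ in the upper left block, hence a combination of the last two. ■

The proof covers $n=2$ and $n=3$, where the lower right block is empty or has a single entry. For $n\ge4$ each subtraction is forced, so the coefficients are unique and the five operations form a basis.

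For comparison, the original proof introduces $n^4$ coefficients, classifies them by the fifteen equality patterns of four indices, and passes to products of Kronecker symbols. It then discards five of these products and merges the other ten into five operations. None of these steps occurs above. Nor do we have to find irreducible subspaces and decide which are isomorphic, as proofs by Schur's lemma must.

The shortest earlier route we know is to count orbits of unordered pairs, as in the Johnson scheme [Delsarte, 1973] or by specializing Pearce-Crump [2025]. Its five classes of pairs correspond to the five kinds of entries of $\mathfrak T[E]$. To reach (2), however, that route goes on to sum a general $W$ over each class, obtaining expressions such as $s-d_i-d_j+W_{ij}$, and to regroup the diagonal and off-diagonal results. Here the zero blocks in (3) make both the summation and the regrouping unnecessary.

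---

¹ The original statement can also be read as assuming (1) and symmetry of the output only at one given matrix $W_0$. That version follows by applying Theorem 1 to the symmetric part of $W\mapsto\frac1{n!}\sum_\Pi \Pi\,\mathfrak T[\Pi^\top W\Pi]\,\Pi^\top$, which is linear and invariant and agrees with $\mathfrak T$ at $W_0$.

## 3 Regularization

Smola and Kondor pass from Theorem 1 to the Laplacian $L:=D-W$ by requiring zero row sums and setting aside the terms they regard as trivial. We make this step precise, again using the fact that two invariant linear maps which agree at $E$ are equal. Throughout, $\mathfrak T$ is as in Theorem 1, $\mathbf 1$ is the all-ones vector, and $e_i$ is the $i$th coordinate vector.

### 3.1 Local Operators

Call $\mathfrak T$ **local** if $\mathfrak T[W]_{ij}=0$ whenever $i\ne j$ and $W_{ij}=0$.

**Corollary 1 (Uniqueness of the Laplacian).** *If $\mathfrak T$ is local and $\mathfrak T[W]\mathbf 1=0$ for all $W$, then $\mathfrak T[W]=cL$ for a constant $c$.*

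**Proof** By locality, all off-diagonal entries of $\mathfrak T[E]$ vanish except possibly those at $(1,2)$ and $(2,1)$. Call their common value $-c$. The row sums then determine the diagonal, so $\mathfrak T[E]$ is $c$ times the Laplacian of $E$. ■

### 3.2 Positive Operators

Locality cannot be dropped, even if $\mathfrak T[W]$ is required to be positive semidefinite. For $f\in\mathbb R^n$, denote the mean of its entries by $\bar f$.

**Theorem 2 (Invariant Linear Regularizers).** *Let $n\ge4$. Then $\mathfrak T[W]\mathbf 1=0$ for all $W$ if and only if there are constants $\alpha,\beta,\gamma$ such that, for all $W$ and $f$,*

$$\langle f,\mathfrak T[W]f\rangle=\sum_{i<j}W_{ij}\Big[\alpha(f_i-f_j)^2+\beta(f_i+f_j-2\bar f)^2+\gamma\!\!\sum_{\substack{k<l\\k,l\notin\{i,j\}}}\!\!(f_k-f_l)^2\Big]. \tag{4}$$

*These constants are unique. They are all nonnegative exactly when $\mathfrak T[W]$ is positive semidefinite for every $W$ with nonnegative entries.*

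**Proof** For any $\alpha,\beta,\gamma$, the right side of (4) defines an invariant linear map. Its values annihilate $\mathbf 1$, since every linear form being squared vanishes on constants.

Conversely, suppose that $\mathfrak T[E]\mathbf 1=0$. The space $\mathbb R^n$ is the orthogonal sum of the lines through

$$\mathbf 1,\qquad u:=e_1-e_2,\qquad v:=e_1+e_2-\tfrac2n\mathbf 1$$

and the nonzero subspace $U:=\{f: f_1=f_2=\bar f=0\}$. Each matrix in (3) acts as a scalar on $u$ and as a scalar on $U$, hence so does $\mathfrak T[E]$. Being symmetric and annihilating $\mathbf 1$, it also preserves the remaining line $\mathbb Rv$. Therefore $\mathfrak T[E]$ is a unique combination of the orthogonal projections onto $\mathbb Ru$, $\mathbb Rv$ and $U$, and the coefficients are eigenvalues.

The quadratic forms of these projections are

$$\frac{(f_1-f_2)^2}{2},\qquad\frac{(f_1+f_2-2\bar f)^2}{\|v\|^2},\qquad\frac1{n-2}\sum_{3\le k<l}(f_k-f_l)^2 .$$

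This gives (4) at $E$, and hence for all $W$, with $\alpha,\beta,\gamma$ fixed positive multiples of the three eigenvalues. Their nonnegativity is necessary for $\mathfrak T[E]\succeq0$, and by (4) it is sufficient for all nonnegative $W$. ■

The first term of (4) is $\alpha\langle f,Lf\rangle$. The other two are exactly the additional components that zero row sums permit.

## 4 Conclusions

An invariant linear function of a graph is determined by its value on one edge, and the symmetries of that edge leave a block matrix with at most five parameters. This proves the theorem of Smola and Kondor for all $n$ and all weights. It also identifies the Laplacian, up to scale, as the only local operator of this kind with zero row sums. As in the original theorem, linearity in $W$ is a hypothesis, so nonlinear constructions such as the normalized Laplacian lie outside the classification.

## A Directed Graphs and Loops

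The argument is hardly longer for arbitrary matrices, where it recovers the fifteen operations of Maron et al. [2019]. Write $X\in\mathbb R^{n\times n}$ as $X=A+\Lambda$, where $A$ has zero diagonal and $\Lambda$ is diagonal. Let $\sigma$ denote the sum of all entries of a matrix.

**Theorem 3 (General Matrices; Maron et al.).** *Every invariant linear map $\mathfrak T:\mathbb R^{n\times n}\to\mathbb R^{n\times n}$ is a linear combination of the maps sending $X$ to*

$$\sigma(A)I,\ \ \sigma(A)J,\ \ AJ,\ \ A^\top J,\ \ JA^\top,\ \ JA,\ \ A,\ \ A^\top,\ \ \operatorname{diag}(A\mathbf 1),\ \ \operatorname{diag}(A^\top\mathbf 1), \tag{5}$$

$$\sigma(\Lambda)I,\ \ \sigma(\Lambda)J,\ \ \Lambda J,\ \ J\Lambda,\ \ \Lambda. \tag{6}$$

**Proof** All these maps are linear and invariant, and the relabelings of the arc $e_1e_2^\top$ and the loop $e_1e_1^\top$ span $\mathbb R^{n\times n}$. Since (5) vanishes on the loop and (6) on the arc, it suffices to match $\mathfrak T$ on the arc using (5) and on the loop using (6). Put $k=2$ in the first case and $k=1$ in the second. In either case the relevant list evaluates to

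$$I,\qquad J,\qquad e_i\mathbf 1^\top,\qquad\mathbf 1e_i^\top,\qquad e_ie_j^\top\qquad(i,j\le k).$$

Split the vertices into $\{1,\dots,k\}$ and the rest. The value of $\mathfrak T$ is fixed by all permutations of the second part. Its lower right block is therefore a combination of $I$ and $J$, each row of its upper right block is constant, and so is each column of its lower left block. Clear these three blocks in turn, using $I$ and $J$, then the $e_i\mathbf 1^\top$, and then the $\mathbf 1e_i^\top$. The remainder lies in the upper left block, which the $e_ie_j^\top$ span. ■
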